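\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Qd}{Q^{\pi_o}_d}
\newcommand{\hQd}{\hat{Q}^{\pi_o}_d}
\newcommand{\bPhi}{\bar{\Phi}}
\newcommand{\gEM}{\gamma_{\mathrm{EM}}}
\newcommand{\perr}{p_{\mathrm{err}}}

\title{Bounding Tree Search Errors without Extreme Value Theory:\\ A Short Proof for BCTS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tree Search (TS) with a noisy value function favors the actions whose leaves are noisiest. The Bellman-Corrected Tree Search (BCTS) of Hallak et al.\ penalizes these actions, and their main theorem bounds the probability that the corrected search still errs. Their derivation replaces two Gaussian maxima by Gumbel variables and then approximates the Gumbel parameters. We give a short proof that needs neither step. Tangent lines show that both tails of a Gaussian maximum lie below an exponential tail. A completed square and Jensen's inequality then bound the sum of two exponentials. This yields the original inequality, with its constant, for the Gaussian model itself and with an explicit threshold on the size of the tree.
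\end{abstract}

\section{Introduction}
Tree Search (TS) lets a trained agent look ahead before it acts. The agent expands all action sequences of length $d$, scores the leaves with its value function, and follows the best branch. Hallak et al.~\cite{bcts} observed that this can make the agent worse. Leaves away from the trained policy have noisier scores, and maximization turns the noise into bias. Their algorithm, BCTS, subtracts the excess bias.

Their main guarantee \cite[Thm.~3.5]{bcts} concerns a tree with $A$ actions, discount $\gamma$, noise levels $\sigma_o<\sigma_e$ and value gap $\Delta$. It says that for $A^{d-1}\gg1$, the probability of a sub-optimal action is at most
\[
\left(1+\frac{6\,d\log A\;\Delta^2}{\gamma^{2d}\pi^2(\sigma_o^2+\sigma_e^2)}\right)^{-1}.
\]
The derivation uses Generalized Extreme Value (GEV) theory, the mean and variance of the Gumbel law, Cantelli's inequality, and an approximation of the normal quantile function. The first and last of these are applied without error terms. A finite Gaussian maximum is not Gumbel, so a complete proof along this route must also control the convergence of its first two moments.

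Here, we avoid the limit law and the variance altogether. All we need to know about each centered maximum is that, at the right scale, its two tails are at most $e^{-x}$. This alone gives a bound of the same shape as Cantelli's, with $2/3$ in place of the Gumbel constant $6/\pi^2$. Since $\pi>3$, nothing is lost.

\textbf{Our Contributions.} (1)~We prove \cite[Thm.~3.5]{bcts} from two elementary lemmas; Appendix~\ref{app:main} contains the whole argument. (2)~The same proof covers both the original penalty and the penalty that cancels the bias exactly. (3)~In a supplement that the main proof does not use, we also obtain the finite-size bound \cite[Thm.~A.1]{bcts} for all $A,d\ge2$, with a better constant.

\section{Preliminaries}
We work in the setting of \cite{bcts}: a Markov Decision Process with deterministic transitions, $A\ge2$ actions, rewards $r$, and discount $\gamma\in(0,1)$. Fix a pre-trained policy $\pi_o$, a root state $s$, and a depth $d\ge2$. Each action sequence $(a_0,\dots,a_{d-1})$ leads from $s_0=s$ to a leaf $s_d$, whose value is $V(s_d)=\max_aQ^{\pi_o}(s_d,a)$. Put
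\[
\Qd(s,a)=\max_{a_1,\dots,a_{d-1}}\Bigg[\sum_{t=0}^{d-1}\gamma^tr(s_t,a_t)+\gamma^dV(s_d)\Bigg]_{a_0=a}.
\]
The agent sees $\hQd$, in which each leaf value is replaced by an estimate. There are
\[
n=A^{d-1}\quad\text{leaves with }a_0=\pi_o(s),\qquad m=A^d-A^{d-1}\quad\text{other leaves}.
\]
We mark these two groups by the subscripts $o$ and $e$, respectively.

\textbf{Gaussian notation.} Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $\bPhi=1-\Phi$ and $h=\phi/\bPhi$. From $1/h(z)=\int_0^\infty e^{-zt-t^2/2}\,dt$ we see that $h$ is increasing and that $h(z)>z$. In particular, $\log\bPhi$ and $\log\Phi$ are concave, since their derivatives are $-h(z)$ and $h(-z)$. For $k\ge2$, set
\[
q_k=\Phi^{-1}(1-1/k)\ge0,\qquad \lambda_k=h(q_k)=k\phi(q_k),\qquad w_k=q_{ek}-q_k .
\]
For an integer $k$, we write $M_k$ for the maximum of $k$ independent standard normal variables.

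\section{Bounding the Error of Corrected Tree Search}
In this section, we express the decision of BCTS through two Gaussian maxima, state the two lemmas that control them, and deduce the guarantee.

\subsection{The noise model and the correction}
The following are the two assumptions of \cite{bcts}. The first includes the convention used in the proofs there \cite[App.~A.1 and A.5]{bcts}: each leaf carries one independent Gaussian estimate.

\begin{assumption}\label{ass:noise}
The estimates at the $A^d$ leaves are independent, normal and unbiased. Their variance is $\sigma_o^2$ in group $o$ and $\sigma_e^2$ in group $e$, where $0<\sigma_o<\sigma_e$.
\end{assumption}

\begin{assumption}\label{ass:groups}
Within each group, all leaves have the same discounted cumulative reward and the same true value.
\end{assumption}

Both assumptions are in force throughout. All actions other than $\pi_o(s)$ then have the same true value, and the gap is
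\[
\Delta=\Qd(s,\pi_o(s))-\max_{a\ne\pi_o(s)}\Qd(s,a).
\]
The policy $\pi_d^{\mathrm{BCTS}}$ subtracts $\gamma^d(\sigma_eb_m-\sigma_ob_n)$ from $\hQd(s,a)$ for every $a\ne\pi_o(s)$. It then takes an action of highest score, breaking ties arbitrarily. We allow two choices of the constants $b_k$:
\begin{equation}\label{eq:centers}
b_k=q_k+\gEM w_k\quad\text{(GEV correction)},\qquad\quad b_k=\E M_k\quad\text{(exact correction)}.
\end{equation}
Here $\gEM=0.577\ldots$ is Euler's constant. The first choice is the one in \cite[App.~A.2]{bcts}, where $\sigma_ob_n$ and $\sigma_eb_m$ are called $B_o$ and $B_e$.

After the correction, the score of $\pi_o(s)$ minus the best competing score is
\begin{equation}\label{eq:margin}
D=\Delta+\gamma^d\sigma_o(M_n-b_n)-\gamma^d\sigma_e(M'_m-b_m),
\end{equation}
where $M_n$ and $M'_m$ are the independent maxima of the standardized errors in the two groups. With the exact correction, $\E D=\Delta$. This gives the statement \cite[Thm.~3.3]{bcts} that $\E D>0$ if and only if $\Delta>0$.\footnote{With the GEV correction, that equivalence is only approximate. For $A=d=2$ we have $\E M_2\approx0.564$ and $b_2\approx0.520$, so $\E D<0$ for small positive $\Delta$.} Our goal is to bound
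\[
\perr=\Pr\Big(\pi_d^{\mathrm{BCTS}}(s)\notin\arg\max_a\Qd(s,a)\Big).
\]

\subsection{Analysis of the two maxima}
The first lemma controls each noise term in \eqref{eq:margin} separately.

\begin{lemma}\label{lem:tails}
For every integer $k\ge2$, either choice of $b_k$ in \eqref{eq:centers}, and either sign,
\[
\Pr\big(\pm\lambda_k(M_k-b_k)\ge x\big)\le e^{-x}\qquad(x\ge0).
\]
\end{lemma}

The proofs for this section are in Appendix~\ref{app:main}. Lemma~\ref{lem:tails} in fact holds for every center in $[q_k,\,q_k+1/\lambda_k]$, which is why we never have to compute the bias. The second lemma combines the two noise terms.

\begin{lemma}\label{lem:sum}
Let $X,Y$ be independent, with $\Pr(X\ge x)\le e^{-x}$ and $\Pr(Y\ge x)\le e^{-x}$ for all $x\ge0$. Then for $\alpha,\beta,t>0$,
\[
\Pr(\alpha X+\beta Y\ge t)\le\left(1+\frac{2t^2}{3(\alpha^2+\beta^2)}\right)^{-1}.
\]
\end{lemma}

Unlike Cantelli's inequality, Lemma~\ref{lem:sum} does not require centering at the mean. It therefore tolerates the bias that the GEV correction leaves behind.

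\subsection{The BCTS guarantee}
Applying the two lemmas to \eqref{eq:margin} gives \cite[Thm.~3.5]{bcts}, with the hypothesis $A^{d-1}\gg1$ made explicit.

\begin{theorem}\label{thm:main}
If $A^{d-1}\ge10^4$, then for either correction in \eqref{eq:centers},
\begin{equation}\label{eq:main}
\perr\le\left(1+\frac{6\,d\log A\;\Delta^2}{\gamma^{2d}\pi^2(\sigma_o^2+\sigma_e^2)}\right)^{-1}.
\end{equation}
\end{theorem}

The inequality has no error term. The threshold does not depend on $\Delta$, $\gamma$, $\sigma_o$ or $\sigma_e$, and it may be reached by increasing either the depth or the number of actions.

\section{Handling Small Trees}
Hallak et al.\ also state a bound with no condition on the size of the tree \cite[Thm.~A.1]{bcts}. It is written in terms of the scales $\sigma_o^{\mathrm{GEV}}=\sigma_ow_n$ and $\sigma_e^{\mathrm{GEV}}=\sigma_ew_m$. To recover it, we prove a version of Lemma~\ref{lem:tails} at scale $w_k$; see Appendix~\ref{app:small}.

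\begin{theorem}\label{thm:small}
For the GEV correction and all $A,d\ge2$,
\begin{equation}\label{eq:small}
\perr\le\left(1+\frac{2\Delta^2}{3\gamma^{2d}\big((\sigma_o^{\mathrm{GEV}})^2+(\sigma_e^{\mathrm{GEV}})^2\big)}\right)^{-1}.
\end{equation}
Moreover, for this correction \eqref{eq:main} holds as soon as $A^{d-1}\ge10$.
\end{theorem}

The bound in \cite{bcts} has $6/\pi^2$ in place of $2/3$, so \eqref{eq:small} implies it. At $d=1$ that bound is vacuous, because $\sigma_o^{\mathrm{GEV}}$ is infinite.

\section{Related work}
The model, the algorithm and inequality \eqref{eq:main} are due to Hallak et al.~\cite{bcts}. We also keep their reduction of the error event to the sign of one difference of maxima. We know of no other proof of their theorem.

The convergence of Gaussian maxima to the Gumbel law is slow, of order $1/\log k$ \cite{hall,gju}. The closest non-asymptotic work is that of Boucheron and Thomas \cite{bt}, who compare order statistics with exponential variables through an increasing hazard rate. The upper tail in Lemma~\ref{lem:tails} is a union bound combined with the tangent inequality that follows their Proposition~2.7. Their explicit Gaussian variance bound has leading term $(8/\log2)/\log k$, which is too large to give \eqref{eq:main} through Cantelli's inequality. Hartigan \cite{hartigan} also bounds Gaussian maxima using exponential variables. Our lower bound on $\lambda_k$ is a standard Mills ratio estimate; compare \cite{bt,gju}. The convexity of $h$, which we reprove and use only for small trees, is due to Sampford \cite{sampford}.

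Finally, tails of weighted sums of exponential and gamma variables are studied in \cite{dp,janson}. Writing such a sum as a scale mixture of gamma variables, as we do for Lemma~\ref{lem:sum}, is a known device; see, e.g., \cite{yu}. What we add is the observation that it gives a Cantelli-shaped bound from exponential tails alone, with a constant good enough for BCTS.

\section{Discussion}
The guarantee for BCTS does not depend on the Gumbel law or on the precise value of the bias. It is enough to center each standardized maximum anywhere in an interval of length $1/\lambda_k$.

The limitations of the model remain: the leaf errors are independent, and the true values are constant within each group. Like the original theorem, our results concern the penalty defined by $B_o$ and $B_e$ with known noise levels. They do not cover the closed-form penalty, estimated from Bellman errors, that is used in the experiments of \cite{bcts}.

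\begin{thebibliography}{9}

\bibitem{bt}
S.~Boucheron and M.~Thomas.
\newblock Concentration inequalities for order statistics.
\newblock arXiv:1207.7209, 2012.

\bibitem{dp}
P.~Diaconis and M.~D. Perlman.
\newblock Bounds for tail probabilities of weighted sums of independent gamma random variables.
\newblock {\em IMS Lecture Notes Monograph Series}, 16:147--166, 1990.

\bibitem{gju}
A.~Gasull, M.~Jolis, and F.~Utzet.
\newblock On the norming constants for normal maxima.
\newblock {\em Journal of Mathematical Analysis and Applications}, 422:376--396, 2015.

\bibitem{hall}
P.~Hall.
\newblock On the rate of convergence of normal extremes.
\newblock {\em Journal of Applied Probability}, 16:433--439, 1979.

\bibitem{bcts}
A.~Hallak, G.~Dalal, S.~Dalton, I.~Frosio, S.~Mannor, and G.~Chechik.
\newblock Improve agents without retraining: Parallel tree search with off-policy correction.
\newblock In {\em NeurIPS}, 2021. arXiv:2107.01715.

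\bibitem{hartigan}
J.~A. Hartigan.
\newblock Bounding the maximum of dependent random variables.
\newblock arXiv:1312.1207, 2013.

\bibitem{janson}
S.~Janson.
\newblock Tail bounds for sums of geometric and exponential variables.
\newblock arXiv:1709.08157, 2017.

\bibitem{sampford}
M.~R. Sampford.
\newblock Some inequalities on Mill's ratio and related functions.
\newblock {\em Annals of Mathematical Statistics}, 24:130--132, 1953.

\bibitem{yu}
Y.~Yu.
\newblock Stochastic ordering of exponential family distributions and their mixtures.
\newblock {\em Journal of Applied Probability}, 46:244--254, 2009.

\end{thebibliography}

\appendix

\section{Theory: Proofs of the Main Results}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:tails}}
\begin{proof}
Write $q=q_k$, $\lambda=\lambda_k$ and $W=\lambda(M_k-q)$. For real $x$, put $z=q+x/\lambda$. We claim that
\begin{equation}\label{eq:sandwich}
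\Pr(W\ge x)\le k\bPhi(z)\le e^{-x},\qquad\quad \Pr(W\le x)=\Phi(z)^k\le e^{x-1}.
\end{equation}
The first claim is the union bound, followed by the tangent at $q$ to the concave function $\log\bPhi$. The second says that $-k\log\Phi(z)\ge1-x$. For $x\ge0$, since $\phi$ decreases on $[q,\infty)$,
\[
-k\log\Phi(z)\ge k\bPhi(z)=1-k\int_q^z\phi\ \ge\ 1-x .
\]
For $x<0$, use the tangent at $q$ to the convex function $-k\log\Phi$. Its value there is at least $1$, and its slope is $-\lambda/\Phi(q)\le-\lambda$.

By \eqref{eq:sandwich}, $\Pr(\pm(W-\theta)\ge x)\le e^{-x}$ for every $\theta\in[0,1]$. It remains to check that $\theta=\lambda(b_k-q)$ lies in $[0,1]$. For the GEV correction, \eqref{eq:sandwich} gives $k\bPhi(q+1/\lambda)\le1/e$, so $0\le\lambda w_k\le1$. For the exact correction, integrating the two bounds in \eqref{eq:sandwich} gives $\E W\le1$ and $\E(1-W)\le1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sum}}
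\begin{proof}
Replacing $X$ and then $Y$ by independent standard exponential variables can only increase the probability. For these, substituting $(X,Y)=(GU,\,G(1-U))$ gives the density $ge^{-g}$ on $(0,\infty)\times(0,1)$. Thus $U$ is uniform and independent of $G$, and for $z\ge0$,
\[
\Pr(G\ge z)=(1+z)e^{-z}\le\frac1{1+z^2/3}.
\]
The inequality holds because the Taylor series of $e^z$, cut after degree four, gives
\[
e^z-(1+z)(1+z^2/3)\ \ge\ z^2(z-2)^2/24\ \ge\ 0 .
\]
Now $\alpha X+\beta Y=GR$ with $R=\alpha U+\beta(1-U)$. Conditioning on $R$ and applying Jensen's inequality to the increasing concave function $v\mapsto v/(v+t^2)$, we get
\[
\Pr(GR\ge t)\le\E\,\frac{3R^2}{3R^2+t^2}\le\frac{3\E R^2}{3\E R^2+t^2}.
\]
Finally, $3\E R^2=\alpha^2+\alpha\beta+\beta^2\le\frac32(\alpha^2+\beta^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
The case $\Delta=0$ is trivial. An error requires $\Delta-D\ge|\Delta|$ if $\Delta>0$, and $D-\Delta\ge|\Delta|$ if $\Delta<0$. Put $\tau_k=1/\lambda_k$. In either case, by \eqref{eq:margin} and Lemma~\ref{lem:tails}, we may apply Lemma~\ref{lem:sum} with $\alpha=\gamma^d\sigma_o\tau_n$, $\beta=\gamma^d\sigma_e\tau_m$ and $t=|\Delta|$. This gives
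\begin{equation}\label{eq:general}
\perr\le\left(1+\frac{\Delta^2}{\gamma^{2d}S}\right)^{-1},\qquad S=\tfrac32\big(\sigma_o^2\tau_n^2+\sigma_e^2\tau_m^2\big).
\end{equation}

Next, $\frac32\tau_k^2\le1/\log k$ for $k\ge10^4$. Otherwise $q_k^2\le\lambda_k^2<\frac32\log k$, and squaring $k=\lambda_k/\phi(q_k)$ gives
\[
k^2=2\pi\lambda_k^2e^{q_k^2}<3\pi k^{3/2}\log k .
\]
This is impossible, since $\sqrt k/\log k>10>3\pi$ for $k\ge10^4$.

Finally, let $L=d\log A$. We have $L\le2\log n$ because $d\ge2$, and $L\le\log(2m)\le\frac54\log m$ because $m\ge16$. Using $\sigma_o<\sigma_e$, we conclude that
\begin{equation}\label{eq:count}
S\le\frac{\sigma_o^2}{\log n}+\frac{\sigma_e^2}{\log m}
\le\frac{2\sigma_o^2+\frac54\sigma_e^2}{L}
\le\frac{13}{8}\cdot\frac{\sigma_o^2+\sigma_e^2}{L}
<\frac{\pi^2}{6}\cdot\frac{\sigma_o^2+\sigma_e^2}{L}.
\end{equation}
Substituting this in \eqref{eq:general} gives \eqref{eq:main}.
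\end{proof}

\section{Small Trees: Supplementary Material}\label{app:small}
Nothing in this appendix is needed for Theorem~\ref{thm:main}.

\subsection{Two convexity facts}
\begin{lemma}\label{lem:convex}
The functions $h$ and $\sqrt{-\log\Phi}$ are convex on $\mathbb{R}$.
\end{lemma}
\begin{proof}
We have $h'=h(h-z)$. Also, $1-h'(z)\ge0$, since it is the variance of a standard normal variable conditioned to exceed $z$. Put $\psi=(h-z)^2+h'-1\ge-1$. Differentiation gives
\[
h''=h\psi,\qquad(\bPhi\psi)'=2\bPhi\,(h-z)(h'-1)\le0 .
\]
Since $\liminf_{z\to\infty}\bPhi\psi\ge0$, it follows that $\psi\ge0$. So $h$ is convex.

For $f=-\log\Phi$, we have $f'(z)=-h(-z)$, so $f''\ge0$ and $f'''\le0$. The function $2ff''-(f')^2$ has derivative $2ff'''\le0$. It is also at least $-(f')^2$, which tends to $0$ at $+\infty$. Hence it is nonnegative, which means that $\sqrt f$ is convex.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:small}}
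\begin{proof}
Fix an integer $k\ge2$ and drop the subscript from $q_k$, $w_k$ and $\lambda_k$. We first show that the GEV correction satisfies
\begin{equation}\label{eq:wtails}
\Pr\big(\pm(M_k-b_k)\ge wx\big)\le e^{-x}\qquad(x\ge0).
\end{equation}
Let $u(y)=k\bPhi(q+wy)$ and $v(y)=-k\log\Phi(q+wy)\ge u(y)$. The function $u$ is log-concave, with $u(0)=1$ and $u(1)=1/e$. Hence $u(y)\ge e^{-y}$ on $[0,1]$, and $u(y)\le e^{-y}$ for $y\ge1$.

\textbf{Upper tail.} On $[0,1]$ the function $u$ is convex, so there
\[
u(y)\le1-(1-1/e)y\le\tfrac32-y\le e^{1/2-y}.
\]
Thus $u(y)\le e^{1/2-y}$ for all $y\ge0$. As $\gEM>\frac12$, the upper tail in \eqref{eq:wtails} is at most $u(\gEM+x)\le e^{-x}$.

\textbf{Lower tail.} On $[0,1]$ we have $v(y)\ge e^{-y}\ge1-y$. Also $v(1)\le v(0)/e$, because $p\mapsto-\log(1-p)$ is convex and vanishes at $0$. For $y<0$, the convexity of $\sqrt v$ from Lemma~\ref{lem:convex} therefore gives
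\[
v(y)\ge v(0)\big(1-(1-e^{-1/2})y\big)^2\ge(1-y/3)^2=\tfrac34-y+\big(y/3+\tfrac12\big)^2 .
\]
Thus $v(y)\ge\frac34-y$ for all $y\le1$. As $\gEM<\frac34$, the lower tail in \eqref{eq:wtails} equals $e^{-v(\gEM-x)}\le e^{-x}$.

With \eqref{eq:wtails} in place of Lemma~\ref{lem:tails}, we obtain \eqref{eq:general} with $\tau_k=w_k$. This is \eqref{eq:small}.

\textbf{The threshold $10$.} Let $k\ge10$. From $\phi(1)=0.2419\ldots$ and $\bPhi(1)=0.1586\ldots$ we get $q>1$, $h(1)>1.52$ and $\log\bPhi(1)>-1.85$. By convexity, $h'\ge h'(1)>\frac34$ on $[1,\infty)$. So $h^2+\frac32\log\bPhi$, whose derivative is $h(2h'-\frac32)$, increases on that interval. Comparing its values at $1$ and at $q$ gives $\lambda^2\ge\frac32\log k-0.47$. Moreover,
\[
1=\int_q^{q+w}h\ \ge\ \lambda w+\tfrac38w^2,\qquad\quad 1-\frac1e=k\int_q^{q+w}\phi\ \le\ \lambda w .
\]
Hence
\[
w^{-2}\ge\big(\lambda+\tfrac38w\big)^2\ge\lambda^2+\tfrac34(1-1/e)\ge\tfrac32\log k .
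\]
If $n\ge10$, then $m\ge16$: for $A=2$, $m=n$ is a power of two, and otherwise $m\ge2n$. So \eqref{eq:count} holds with $\tau_k=w_k$, and \eqref{eq:main} follows.
\end{proof}

\end{document}
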